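# A Short Proof, and a Correction, of Rosenthal's Bound for Time-Sampled Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosenthal (2003) bounded the distance to stationarity of a Markov chain at a random time, given a bivariate drift condition for $P$ and a minorisation condition for $P^\mu=\sum_n\mu\{n\}P^n$. We replace his coupling construction by a short induction. This gives his bound exactly as stated when the drift function satisfies the triangle inequality, as all those in his applications do. For arbitrary drift functions it gives the same bound, with the constant computed from the coupled kernel instead of the independent one. An eight-state example shows that the bound can fail without such a change.

## 1. Introduction.

Let $X_0,X_1,\ldots$ be a Markov chain on a measurable space $\mathcal X$, with kernel $P$ and stationary distribution $\pi(\cdot)$. If the chain is periodic or nearly so, as antithetic MCMC samplers can be, then $\mathcal L(X_n)$ approaches $\pi(\cdot)$ slowly or not at all. One remedy is to stop at a random time. Given a probability measure $\mu$ on $\{0,1,2,\ldots\}$, put $P^\mu=\sum_n\mu\{n\}P^n$, and let $T_j\sim\mu^{*j}$ be independent of the chain. The transition kernel from $X_0$ to $X_{m+T_j}$ is then $P^m(P^\mu)^j$.

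The main result of Rosenthal (2003), his Theorem 5, bounds the distance from $\mathcal L(X_{m+T_j})$ to $\pi(\cdot)$. His proof is the only one we know. It builds three processes on two time scales, fills in the skipped states conditionally, and controls the number of coupling attempts with a supermartingale.

We use instead the fact that $P$ and $P^\mu$ commute, so that either may be taken as the first factor of $P^m(P^\mu)^j$. For each pair of starting points, we remove the factor about which we have a hypothesis at that pair. Induction on $m+j$ then gives the bound, and no process has to be constructed.

The induction also shows that one constant in the original statement needs care. If it is computed from two independent copies of $P^\mu$, as the notation there indicates, then the statement is false for some drift functions. Section 2 explains this point, Section 3 states what we prove, and Section 4 gives the counterexamples. The proof of the bound is in Section 5, and uses no earlier result.

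## 2. Drift and minorisation bounds.

All sets and functions below are measurable, and $\|\sigma\|_{TV}=\sup_S|\sigma(S)|$. For a kernel $K$, write
$$(K\times K)h(x,y)=\iint h(u,v)\,K(x,du)\,K(y,dv).$$
We assume that for some $C\subseteq\mathcal X$, $h:\mathcal X\times\mathcal X\to[1,\infty)$ and $\alpha>1$, we have the *drift condition*
$$(P\times P)h(x,y)\le h(x,y)/\alpha,\qquad (x,y)\notin C\times C.\tag{1}$$
We also assume, for some $\epsilon\in(0,1]$ and probability measure $\nu$, the *minorisation condition*
$$P^\mu(x,\cdot)\ge\epsilon\,\nu(\cdot),\qquad x\in C.\tag{2}$$
Equivalently, $P^\mu(x,\cdot)=\epsilon\nu(\cdot)+(1-\epsilon)R(x,\cdot)$ for $x\in C$, where $R$ is a probability kernel, the *residual kernel*. (If $\epsilon=1$, take $R(x,\cdot)=\nu(\cdot)$ and $0^0=1$.)

The bounds of interest have the form
$$\|\mathcal L(X_{m+T_j})-\pi(\cdot)\|_{TV}\le(1-\epsilon)^j+\alpha^{-m-1}B^{j-1}\,E[h(X_0,Y_0)],\tag{3}$$
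where $Y_0\sim\pi(\cdot)$ and $B$ is a finite constant. Theorem 5 of Rosenthal (2003) asserts (3) with $B$ equal to
$$A_\mu=\sup_{x,y\in C}(P^\mu\times P^\mu)h(x,y).$$

In the coupling used there, however, a pair in $C\times C$ does not move independently. With probability $\epsilon$ both coordinates go to one point drawn from $\nu$, and otherwise they make independent residual moves. The constant that the supermartingale step requires is therefore
$$\widehat A_\mu=\sup_{x,y\in C}\Big[\epsilon\int h(z,z)\,\nu(dz)+(1-\epsilon)(R\times R)h(x,y)\Big].$$

Both constants integrate $h$ against joint laws with marginals $P^\mu(x,\cdot)$ and $P^\mu(y,\cdot)$. Hence $\widehat A_\mu=A_\mu$ when $h$ is *additive*, meaning that $h(x,y)=h_1(x)+h_2(y)$ (cf. Rosenthal, 2002). Every bivariate drift function in Proposition 2, Theorem 4 and the three examples of Rosenthal (2003) is additive, so the distinction does not affect those applications.

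Short proofs of related bounds are known when a single kernel satisfies both conditions. For $\mu\{1\}=1$, Rosenthal (2002) and Douc, Moulines and Rosenthal (2004, Theorem 2) streamline the argument of Rosenthal (1995). They express the constant through the residual kernel, thereby including the $\epsilon$-improvement of Roberts and Tweedie (1999), and we take this form of the constant from them. Their proofs still use a coupled chain, a count of its visits to $C\times C$, and a supermartingale.

Closest to our method is Hairer and Mattingly (2011). They estimate differences of function values in two cases, using drift in one and cancelling $\epsilon\nu$ in the other, and we borrow this device. See Qin (2024, Section 1.3.3) for a related contraction argument. Those proofs tune a distance so that one kernel contracts it strictly, which a periodic $P$ cannot do. Hairer and Mattingly handle that case by transferring both conditions to an averaged kernel, with new constants. Here the kernel is chosen separately at each pair of points, so there is no distance to tune and no condition to transfer.

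## 3. Results for time-sampled chains.

The following theorem is proved in Section 5.

**Theorem 1.** *Let $P$ have stationary distribution $\pi(\cdot)$, and assume (1) and (2). Let $B\in[1,\infty)$ satisfy*
$$(1-\epsilon)(R\times R)h(x,y)\le B\,h(x,y),\qquad x,y\in C.\tag{4}$$
*Then (3) holds for all integers $m,j\ge0$, every initial distribution, and every joint law of $(X_0,Y_0)$ with $Y_0\sim\pi(\cdot)$.*

In terms of the constants of Section 2, this gives the following.

**Corollary 2.** *Let $P$ have stationary distribution $\pi(\cdot)$, and assume (1) and (2). Then the conclusion of Theorem 1 holds with each of the following values of $B$, whenever that value is finite.*

*(i) For arbitrary $h$: $B=\widehat A_\mu$, and also $B=\max[1,\widehat A_\mu-\epsilon]$.*

*(ii) For additive $h$: $B=A_\mu$, and also $B=\max[1,A_\mu-\epsilon]$.*

*(iii) If $h(x,y)\le h(x,z)+h(z,y)$ for all $x,y,z$: $B=A_\mu$.*

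*(iv) For arbitrary $h$, if $\epsilon<1$: $B=A_\mu/(1-\epsilon)$.*

**Proof.** Fix $x,y\in C$ and put $H=(R\times R)h(x,y)$. Since $h\ge1$, each listed value is at least $1$, and it suffices to show that $(1-\epsilon)H\le B$.

Part (i) follows from $\widehat A_\mu\ge\epsilon+(1-\epsilon)H$. Part (ii) follows from (i), since there $\widehat A_\mu=A_\mu$.

For the rest, take independent $U\sim R(x,\cdot)$, $V\sim R(y,\cdot)$ and $Z\sim\nu(\cdot)$. Expanding $P^\mu\times P^\mu$ and discarding the $\nu\times\nu$ term gives
$$A_\mu\ge(1-\epsilon)^2H+\epsilon(1-\epsilon)\,E[h(U,Z)+h(Z,V)].$$
The expectation is non-negative, which gives (iv). Under the triangle inequality it is at least $H$, which gives (iii). ∎

Thus (ii) and (iii) give Rosenthal's bound exactly as stated, and (i) gives it for every $h$ with the constant belonging to his coupling.

**Remark.** The closing remark of Rosenthal (2003) explains why his construction does not yield the $\epsilon$-improvement for random sampling times. That improvement is (3) with $B=\max[\alpha^{-1},A_\mu-\epsilon]$. Part (ii) establishes it for additive $h$ whenever $A_\mu\ge1+\epsilon$. Example 2 shows that it can fail when $A_\mu<1+\epsilon$.

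## 4. Examples.

These two examples show why Section 3 needs its restrictions. They play no part in the proof of Theorem 1.

**Example 1.** *For general $h$, the bound (3) can fail with $B=A_\mu$.*

Let $0<\eta<1/150$ and $\mathcal X=\{0,1,\ldots,7\}$. Define
$$\begin{aligned}
&P(0,0)=1-\eta,\qquad P(0,3)=\eta;\\
&P(i,i-1)=1 &&\text{for } i=1,2,3,4,6;\\
&P(i,i-1)=2\eta,\qquad P(i,1)=1-2\eta &&\text{for } i=5,7.
\end{aligned}$$
The stationary distribution has $\pi(0)=1/(1+3\eta)$ and $\pi(1)=\pi(2)=\pi(3)=\eta/(1+3\eta)$. Take $X_0=7$, $\mu\{2\}=1$ and $C=\{0,1,2,5,7\}$.

The rows of $P^\mu=P^2$ indexed by $C$ are
$$\begin{aligned}
P^2(0,\cdot)&=(1-\eta)^2\delta_0+\eta\,\delta_2+\eta(1-\eta)\delta_3,\\
P^2(1,\cdot)&=(1-\eta)\delta_0+\eta\,\delta_3,\\
P^2(2,\cdot)&=\delta_0,\\
P^2(5,\cdot)&=(1-2\eta)\delta_0+2\eta\,\delta_3,\\
P^2(7,\cdot)&=(1-2\eta)\delta_0+2\eta\,\delta_5.
\end{aligned}$$
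So (2) holds with $\nu=\delta_0$ and $\epsilon=1-2\eta$.

For the drift condition, run two independent copies of the chain, and let $\tau\ge0$ be the first time that both are in $C$. After four steps both are in $\{0,1,2,3\}$, and from there at most two more steps are needed, so $\tau\le6$. Put
$$\alpha=1/\eta,\qquad h(x,y)=E_{x,y}[\alpha^\tau].$$
Then $h$ is finite, symmetric and at least $1$, and it equals $1$ on $C\times C$. Conditioning on the first step gives (1), with equality.

Following the possible paths, we find that $h(3,2)=h(3,3)=\alpha$ and
$$\begin{aligned}
h(3,0)&=(1-\eta)\alpha+\eta\alpha^2\le2\alpha,\\
h(3,5)&=(1-2\eta)\alpha+2\eta\alpha^3\le3\alpha^2,\\
h(3,7)&=(1-2\eta)\alpha+2\eta\alpha^2\le3\alpha.
\end{aligned}$$
Each row of $P^2$ listed above is supported on $\{0,2,3,5\}$, and gives mass at most $2\eta$ to each of $3$ and $5$. So under a product of two such rows, some coordinate equals $3$ with probability at most $4\eta$, and the pair is $(3,5)$ or $(5,3)$ with probability at most $8\eta^2$. Hence
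$$A_\mu\le1+4\eta\cdot2\alpha+8\eta^2\cdot3\alpha^2=33.$$
Also $E[h(7,Y_0)]\le1+\eta\cdot3\alpha=4$. With $m=j=2$ we have $m+T_j=6$, so (3) with $B=A_\mu$ would give
$$\|\mathcal L(X_6)-\pi(\cdot)\|_{TV}\le4\eta^2+132\eta^3.\tag{5}$$

We now bound this distance from below. Exactly one of three things happens:

- with probability $1-2\eta$, the chain first reaches $0$ at time $2$;
- with probability $2\eta(1-2\eta)$, it first reaches $0$ at time $4$;
- with probability $4\eta^2$, it descends one state at a time, and $X_6=1$.

Since $P^4(0,\{1,2\})=\eta(1-\eta)+\eta(1-\eta)^2$ and $P^2(0,\{1,2\})=\eta$, we get
$$\begin{aligned}
P^6(7,\{1,2\})&=(1-2\eta)\,\eta(1-\eta)(2-\eta)+2\eta^2(1-2\eta)+4\eta^2\\
&=2\eta-\eta^2+3\eta^3-2\eta^4\;\ge\;2\eta-\eta^2.
\end{aligned}$$
On the other hand, $\pi(\{1,2\})=2\eta/(1+3\eta)\le2\eta-6\eta^2+18\eta^3$. Therefore
$$\|\mathcal L(X_6)-\pi(\cdot)\|_{TV}\ge5\eta^2-18\eta^3,$$
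which contradicts (5) because $\eta<1/150$.

Letting $\eta\to0$, the same computation rules out $B=cA_\mu/(1-\epsilon)^\gamma$ for any fixed $c>0$ and $\gamma<1$. So the power of $1-\epsilon$ in Corollary 2(iv) cannot be lowered.

**Example 2.** *The condition $B\ge1$ cannot be relaxed to $B\ge\alpha^{-1}$ for general $\mu$.*

Let $\mathcal X=\{0,1\}$ with $P(0,0)=P(1,0)=1$, and let $\mu\{0\}=\mu\{1\}=1/2$. Take $C=\{0\}$, $\epsilon=1$, $\nu=\pi=\delta_0$, $\alpha=5$, and the additive function $h(x,y)=1+4(x+y)$. Then (1) and (2) hold, $A_\mu=1$, and (4) holds for every $B>0$.

For $X_0=1$, $m=0$ and $j=2$, the left side of (3) is $\mathbf P(T_2=0)=1/4$. With $B=\max[\alpha^{-1},A_\mu-\epsilon]=1/5$, the right side is only $1/5$.

## 5. Proof of Theorem 1.

Fix $S\subseteq\mathcal X$, and put
$$f_{m,j}(x)=\big(P^m(P^\mu)^j\big)(x,S),\qquad D_{m,j}(x,y)=f_{m,j}(x)-f_{m,j}(y),$$
so that $|D_{m,j}|\le1$. Since $P^\mu$ is a mixture of powers of $P$, the two kernels commute. Hence $f_{m,j}=Pf_{m-1,j}$ if $m\ge1$, and $f_{m,j}=P^\mu f_{m,j-1}$ if $j\ge1$.

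We show by induction on $m+j$ that
$$D_{m,j}(x,y)\le(1-\epsilon)^j+\alpha^{-m-1}B^{j-1}h(x,y)\qquad\text{for all }x,y\in\mathcal X.\tag{6}$$
If $j=0$, the right side is at least $1$, so (6) holds. For $j\ge1$ there are three cases.

(a) Suppose $(x,y)\in C\times C$. Use $f_{m,j}=P^\mu f_{m,j-1}$. The two $\epsilon\nu$ terms cancel, so at $(x,y)$ the induction hypothesis gives
$$D_{m,j}=(1-\epsilon)(R\times R)D_{m,j-1}\le(1-\epsilon)^j+\alpha^{-m-1}B^{j-2}(1-\epsilon)(R\times R)h.$$
Now (4) gives (6).

(b) Suppose $(x,y)\notin C\times C$ and $m\ge1$. Use $f_{m,j}=Pf_{m-1,j}$. At $(x,y)$ the induction hypothesis gives
$$D_{m,j}=(P\times P)D_{m-1,j}\le(1-\epsilon)^j+\alpha^{-m}B^{j-1}(P\times P)h.$$
Now (1) gives (6).

(c) Suppose $(x,y)\notin C\times C$ and $m=0$. By (1), $h(x,y)\ge\alpha\,(P\times P)h(x,y)\ge\alpha$. Since $B\ge1$, the right side of (6) is again at least $1$.

This proves (6). By stationarity, $E[D_{m,j}(X_0,Y_0)]=\mathbf P(X_{m+T_j}\in S)-\pi(S)$. Take expectations in (6), and then the supremum over $S$. Since replacing $S$ by its complement reverses the sign of this difference, we obtain (3). ∎

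**Remark.** When $\mu\{1\}=1$, the same induction recovers the single-kernel bound of Rosenthal (2002), for which $B\ge\alpha^{-1}$ is enough. In place of (6), one shows for all $k,j\ge0$ that
$$P^k(x,S)-P^k(y,S)\le(1-\epsilon)^j+\alpha^{-k}(\alpha B)^{j-1}h(x,y).$$
The right side is at least $1$ if $j=0$ or $k=0$. Otherwise the computation in (a) reduces $(k,j)$ to $(k-1,j-1)$ on $C\times C$, and the one in (b) reduces it to $(k-1,j)$ elsewhere. With $P^\mu$ as the single kernel and $h$ additive, this is the estimate from which Theorem 4 of Rosenthal (2003) is derived.
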